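# The worst-case rate of iterative proportional scaling in log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional scaling can be run with many different matrices that define the same log-linear model. We determine which matrices are best in the worst case over all data, and how fast they are. The answer is governed by a rational number $\beta\in(0,1]$ attached to the model. The best possible error after $k$ steps is $k^{-1/(1-\beta)+o(1)}$ if $\beta<1$, and it decays geometrically if $\beta=1$. A matrix attains this rate if and only if its rows include all facet inequalities of the polytope of the model. Every rational exponent greater than one occurs.

## 1. Introduction

Iterative proportional scaling (IPS), in the form due to Darroch and Ratcliff [DR72], computes the maximum likelihood estimate (MLE) in a log-linear model. Améndola, Kohn, Reichenbach and Seigal [AKRS21] relate this estimate to a torus action, in which the model fixes the weights and the data fix the linearization. To run IPS, they first replace the matrix of weights by a non-negative matrix with equal column sums and the same row span [AKRS21, Proposition 5.1].

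There are infinitely many such matrices. They share the same MLE but give different algorithms. We ask: *if the matrix is chosen before the data are seen, which choice is best, and what rate does it guarantee?*

Let $E_k(A)$ be the supremum, over all data, of the Kullback–Leibler divergence between the extended MLE and the $k$th iterate of IPS with matrix $A$. Call $A$ *complete* if each facet of the convex hull of its columns is cut out by a row. We attach to the model a rational number $\beta\in(0,1]$, its *face exponent*. It measures how far the coordinate subspaces that make up the null cones in [AKRS21] are from spanning faces of this polytope.

**Theorem 1.1.** *Let $A$ be a design matrix of a log-linear model with face exponent $\beta$. There are constants $c,C>0$ such that the following hold for every $\varepsilon>0$ and all sufficiently large $k$.*

- *(a) If $A$ is complete and $\beta=1$, then $E_k(A)\le Ce^{-ck}$.*
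- *(b) If $A$ is complete and $\beta<1$, then $k^{-\frac1{1-\beta}-\varepsilon}\le E_k(A)\le Ck^{-\frac1{1-\beta}}$.*
- *(c) If $A$ is not complete, then $E_k(A)\ge k^{-1-\varepsilon}$.*

For example, take $2\times2\times2$ tables with no three-way interaction. The usual matrix of twelve margins has exponent at most one. Adding four rows raises the exponent to two, and no matrix does better.

Sections 2 and 3 introduce the algorithm and the face exponent. We prove Theorem 1.1 in Section 4. The upper bounds follow from a sharp reverse data processing inequality (Theorem 4.1). The lower bounds use an estimate for the sensitivity of IPS to the data (Proposition 4.4), which is proved in Appendix A. Section 5 computes face exponents, and Section 6 compares our results with earlier work.

## 2. Iterative proportional scaling

Let $L\subseteq\mathbb R^m$ be the row span of an integer matrix, and assume that it contains the all-ones vector $\mathbf 1$. The log-linear model $\mathcal M$ consists of the positive probability vectors $p$ with $\log p\in L$.

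A *design matrix* of $\mathcal M$ is a non-negative real $d\times m$ matrix $A$ with row span $L$, column sums one and no zero row. Its columns are $a_1,\dots,a_m$, and their convex hull is $P$. We view $f\in L$ as a linear function on the column span, via $f(Ax)=\langle f,x\rangle$.

Products, quotients and functions of vectors are taken coordinatewise. We write $x_+=\sum_jx_j$ and $x(S)=\sum_{j\in S}x_j$, and $\|\cdot\|$ denotes the maximum norm and its operator norm. Constants in $\lesssim$ and $O(\cdot)$ depend only on $A$, unless a subscript says otherwise.

The iterates of IPS need not sum to one, so we use the divergence
$$D(x\|y)=\sum_j\Big(x_j\log\frac{x_j}{y_j}-x_j+y_j\Big).$$
For every non-negative matrix $U$ with column sums at most one, it satisfies the standard inequalities
$$D(Ux\|Uy)\le D(x\|y),\qquad D(x\|y)\ge\sum_j(\sqrt{x_j}-\sqrt{y_j})^2\ge\frac{\|x-y\|_1^2}{2(x_++y_+)}.\tag{1}$$

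We use Birch's theorem in the following form, see [Ful93, Section 4.2]. Let $U$ be non-negative with no zero column, and let $q>0$. Then $x\mapsto Ux$ is a diffeomorphism from the set of vectors $q\exp(U^{\mathsf T}z)$ onto the relative interior of the cone over the columns of $U$. Moreover, $p\mapsto Ap$ is a homeomorphism $\overline{\mathcal M}\to P$. We denote its inverse by $b\mapsto\hat p(b)$. For a vector of counts $u$, the extended MLE is $\hat p=\hat p(b)$ with $b=Au/u_+$.

IPS is the iteration
$$p^{(0)}=\tfrac1m\mathbf 1,\qquad p^{(k+1)}=p^{(k)}\exp(-A^{\mathsf T}r_k),\qquad r_k=\log\frac{Ap^{(k)}}{b}.\tag{2}$$
Its *worst-case error* is
$$E_k(A)=\sup_u D(\hat p\,\|\,p^{(k)}).$$

If $a_{ij}>0=b_i$ for some $i$, then (2) is read as $p_j^{(k)}=0$ for $k\ge1$. With this convention $p^{(k)}$ is continuous in $b\in P$. Indeed, the bound $p_j^{(k+1)}\le\prod_{i:a_{ij}>0}(b_i/a_{ij})^{a_{ij}}$ handles the vanishing coordinates. The other coordinates involve only rows with $b_i>0$, and for these rows $(Ap^{(k)})_i>0$. Since $D$ is lower semicontinuous, and continuous on positive vectors, $E_k(A)$ is also the supremum over all real $b\in\operatorname{relint}P$. From now on we consider only such $b$.

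**Lemma 2.1** ([DR72]). *We have $p^{(k)}_+\le1$ and*
$$D(\hat p\|p^{(k+1)})\le D(\hat p\|p^{(k)})-D(b\|Ap^{(k)}).$$

*Proof.* The arithmetic-geometric mean (AM–GM) inequality gives $p_+^{(k+1)}\le\sum_{i,j}a_{ij}p_j^{(k)}e^{-r_{k,i}}=1$. The divergence changes by $\langle b,r_k\rangle+p_+^{(k+1)}-p_+^{(k)}$, which is therefore at most $-D(b\|Ap^{(k)})$. ∎

## 3. The face exponent

### 3.1. Complete matrices

Let $L_+=L\cap\mathbb R^m_{\ge0}$. The extreme rays of this cone are the facet inequalities of $P$. Thus $A$ is *complete* if its rows generate the cone $L_+$. Every model has a complete design matrix: write $\mathbf 1$ as a strictly positive combination of generators of the extreme rays, and take the summands as rows.

A *facial set* is the zero set of an element of $L_+$. It indexes the columns on a face of $P$. For $J\subseteq[m]$, let $F(J)$ be the smallest facial set containing $J$, and let
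$$\operatorname{cl}(J)=\{j: a_j\in\operatorname{span}(a_{j'}:j'\in J)\}.$$
Both sets depend only on $L$, and $\operatorname{cl}(J)\subseteq F(J)$.

### 3.2. Half-spaces and faces

We abbreviate $\{j:w_j\le\theta\}$ to $\{w\le\theta\}$, and similarly for other inequalities.

**Definition 3.1.** The *face exponent* $\beta$ of $\mathcal M$ is the least $\theta\in[0,1)$ for which some $w\in L_+$ satisfies
$$F(\{w\le\theta\})\not\subseteq\operatorname{cl}(\{w<1\}).\tag{3}$$
If there is no such $\theta$, then $\beta=1$.

**Proposition 3.2.** *The face exponent is a well-defined positive rational number. If $\beta<1$, then (3) holds with $\theta=\beta$ for a rational $w$ with $\min_jw_j=0$.*

*Proof.* For each pair $J',J$ with $F(J')\not\subseteq\operatorname{cl}(J)$, minimize $\theta$ subject to $w\in L_+$, $w\le\theta$ on $J'$, and $w\ge1$ outside $J$. These are finitely many rational linear programs, and $\beta$ is the minimum of $1$ and their values. If a value were zero, then $w$ would vanish on $F(J')$, which forces $F(J')\subseteq J$. So all values are positive. Finally, if $\beta<1$ and an optimal $w$ had minimum $\mu>0$, then $(w-\mu\mathbf 1)/(1-\mu)$ would give a smaller value. ∎

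**Remark 3.3.** Consider the torus actions in [AKRS21, Section 4], as the data vary. The vectors sent to zero by a given one-parameter subgroup form a coordinate subspace $\langle e_j:j\in J\rangle$. By the Hilbert–Mumford criterion, the null cone is the union of these subspaces. The index sets $J$ that occur are the proper subsets of $[m]$ of the form $\{w<1\}$ with $w\in L_+$. Hence $\beta=1$ if and only if each of the corresponding polytopes $\operatorname{conv}(a_j:j\in J)$ has the same dimension as the smallest face containing it.

The next lemma says that a function supported on unlikely states is a combination of rows with small expectation.

**Lemma 3.4.** *Let $A$ be complete, let $z\in(0,1]^m$ with $\log z\in L$, and let $0\ne f\in L$. Put $\eta=\max\{z_j:f_j\neq0\}$. Then $f$ lies in the span of the rows $i$ with $(Az)_i\le m\eta^\beta$.*

*Proof.* If $\eta=1$, all rows qualify. Otherwise let $w=\log z/\log\eta\in L_+$. The vector $f$ vanishes on $\{w<1\}$, hence on $\operatorname{cl}(\{w<1\})$. By Definition 3.1, it vanishes on $F=F(\{w<\beta\})$.

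Let $h\in L_+$ have zero set $F$. For large $K$, both $f+Kh$ and $Kh$ lie in $L_+$. By completeness they are non-negative combinations of rows, and these rows must vanish on $F$. Such a row is supported on states with $z_j\le\eta^\beta$. ∎

## 4. Main results

### 4.1. Reversing the data processing inequality

**Theorem 4.1.** *Let $A$ be complete and put $\gamma=1/(2-\beta)$. For all positive $p,q$ with $\log p,\log q\in L$ and $p_+,q_+\le1$, we have*
$$D(p\|q)\lesssim D(Ap\|Aq)+D(Ap\|Aq)^{\gamma}.$$

*Proof.* Put $\Delta=D(Ap\|Aq)$, $\delta=Ap-Aq$ and $b(\tau)=Aq+\tau\delta$ for $0\le\tau\le1$. Let $z=z(\tau)$ be the vector with $\log z\in L$ and $Az=b(\tau)$. Its entries are at most one. The function $\sum_j(z_j\log z_j-z_j)$ of $\tau$ has first derivative $(\log z)(\delta)$ and second derivative $H=(\dot z/z)(\delta)=\sum_j\dot z_j^2/z_j$. Taylor's formula gives
$$D(p\|q)=\int_0^1(1-\tau)H(\tau)\,d\tau.$$
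If $Ax=\delta$, then $H=\langle\dot z/z,x\rangle$, so $H\le\sum_jx_j^2/z_j$ by Cauchy–Schwarz.

Fix $\tau$, and choose a basis $a_{j_1},a_{j_2},\dots$ of the column span greedily, in order of decreasing $z_j$. Let $f_1,f_2,\ldots\in L$ be the dual basis. Expanding $\delta$ in this basis gives
$$H\le\sum_\nu f_\nu(\delta)^2/z_{j_\nu}.$$
By the greedy choice, $f_\nu$ vanishes at all $j$ with $z_j>z_{j_\nu}$. Hence $|f_\nu(b(\tau))|\lesssim z_{j_\nu}$. By Lemma 3.4, $f_\nu$ lies in the span of a set $I$ of rows for which $B(\tau)=\sum_{i\in I}b_i(\tau)\lesssim z_{j_\nu}^\beta$.

Only finitely many pairs $(f,I)$ can arise in this way. It therefore suffices to bound, for one pair with $\kappa=|f(\delta)|>0$, the integral
$$T=\int_0^1\frac{(1-\tau)\,\kappa^2}{|f(b(\tau))|+B(\tau)^{1/\beta}}\,d\tau.$$
Write $B_0=B(0)$ and $B_1=B(1)$. We have $B(\tau)\ge(1-\tau)B_0$, and $|f(b(\tau))|=\kappa|\tau-\tau_0|$ for some real $\tau_0$. For $0<\theta\le\beta$, the inequality $x+y\ge x^{1-\theta}y^\theta$ gives
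$$T\le\kappa^{1+\theta}B_0^{-\theta/\beta}\int_0^1|\tau-\tau_0|^{\theta-1}d\tau\le\frac2\theta\,\kappa^{1+\theta}B_0^{-\theta/\beta}.\tag{4}$$
Since $f$ is a fixed combination of the rows in $I$, we also have $\kappa\lesssim\sum_{i\in I}|\delta_i|\le B_0+B_1$. Put $\lambda=\log(B_1/B_0)$.

Suppose that $\lambda\le2$. Then (1) gives $\kappa^2/B_0\lesssim\Delta$. Take $\theta=\beta\gamma$ in (4). Since $1+\theta=2\gamma$, we obtain $T\lesssim\Delta^\gamma$.

Suppose that $\lambda>2$. Then (1) gives $\Delta\ge D(B_1\|B_0)\ge\lambda B_1/2$. Take $\theta=\beta\gamma/\lambda$ in (4), and put $\sigma=(1-\gamma)/\lambda$. We obtain
$$T\lesssim\lambda B_1^{1-\sigma}=\lambda^\sigma(\lambda B_1)^{1-\sigma}\lesssim\Delta^{1-\sigma}\le\Delta+\Delta^\gamma,$$
because $\lambda^\sigma$ is bounded and $\gamma\le1-\sigma\le1$. ∎

**Corollary 4.2.** *The upper bounds in Theorem 1.1 hold.*

*Proof.* Put $D_k=D(\hat p\|p^{(k)})$. By (1) and Lemma 2.1, we have $D(b\|Ap^{(k)})\le D_k\le D_0\le\log m$. So Theorem 4.1 gives $D_k\lesssim D(b\|Ap^{(k)})^\gamma$, and Lemma 2.1 gives
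$$D_{k+1}\le D_k-cD_k^{2-\beta},$$
with $c>0$ independent of $b$. For $\beta=1$ this is geometric decay. For $\beta<1$, convexity of $x^{\beta-1}$ yields $D_{k+1}^{\beta-1}\ge D_k^{\beta-1}+c(1-\beta)$, so $D_k\lesssim k^{-1/(1-\beta)}$. ∎

### 4.2. Data that IPS cannot tell apart

For the lower bounds, we find two data sets whose MLEs differ but whose sufficient statistics have ratio close to one. Put $\beta_A=\beta$ if $A$ is complete, and $\beta_A=0$ otherwise.

**Proposition 4.3.** *Suppose that $\beta_A<1$. There are a set $S\subseteq[m]$ and a constant $C$ with the following property. For all small $t>0$, there are $b,b'\in\operatorname{relint}P$ such that*

- *(i) $\|(b'-b)/b\|\lesssim t^{1-\beta_A}$;*
- *(ii) $\hat p(b)(S)\le mt$ and $\hat p(b')(S)\ge16mt$;*
- *(iii) all entries of $\hat p$ are at least $t^C$ on the segment from $b$ to $b'$.*

*Proof.* We choose a rational $w\in L_+$ with minimum zero, a vector $f\in L$ supported on $S=\{w\ge1\}$, and an index $j_1$ with $f_{j_1}=1$, as specified below. Pick $j_0$ with $w_{j_0}=0$. For a large constant $K$, set
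$$p_j=\frac{t^{w_j}}{\sum_{j'}t^{w_{j'}}},\qquad b=Ap,\qquad\delta=a_{j_1}-a_{j_0},\qquad b'=b+Kt\delta.$$

If $A$ is complete, take $w$ from Proposition 3.2 and let $F=F(\{w\le\beta\})$. By (3), we can choose $f$ and $j_1$ with $j_1\in F$. The average $g$ of the columns with $w_j\le\beta$ lies in the relative interior of the face indexed by $F$, and $\delta$ is parallel to this face. So $g\pm c\delta\in P$ for some $c>0$. Since $b-(t^\beta/m)g$ is a non-negative combination of columns, we get $b\pm(ct^\beta/m)\delta\in P$. This implies (i), and also that $b'\in\operatorname{relint}P$ for small $t$.

If $A$ is not complete, let $w$ span an extreme ray of $L_+$ that contains no row, scaled so that its least positive entry is $w_{j_1}=1$. Let $f=w$. A row vanishing on $\{w=0\}$ would lie on this ray. Hence the entries of $b$ stay bounded away from zero, which gives (i). For small $t$, the point $b'$ is the image under $A$ of a positive probability vector, so it lies in $\operatorname{relint}P$.

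In both cases $\hat p(b)=p$ and $p(S)\le mt$. Moreover,
$$\|f\|\,\hat p(b')(S)\ge f(b')=f(b)+Kt\ge(K-m\|f\|)t.$$
This gives (ii) for large $K$. Finally, $L$ and $w$ are rational, so the minimum entry of $\hat p$ on the segment is a positive semialgebraic function of $t$. Near zero, such a function is bounded below by a power of $t$. This proves (iii). ∎

For complete $A$, these pairs satisfy $D(b'\|b)\lesssim t^{2-\beta}$ and $D(\hat p(b')\|\hat p(b))\gtrsim t$. So the exponent in Theorem 4.1 is optimal.

It remains to rule out that IPS amplifies the small difference between $b$ and $b'$. Write $p^{(k)}=\frac1m\exp(A^{\mathsf T}y_k)$, where $y_0=0$ and $y_{k+1}=y_k-r_k$. The Jacobian of $y_k\mapsto y_{k+1}$ is $I-M_k$, where
$$M_k=\operatorname{diag}(Ap^{(k)})^{-1}A\operatorname{diag}(p^{(k)})A^{\mathsf T}.$$
The matrix $M_k$ is row stochastic, so one step expands by a factor of at most two. In fact, even exponentially many steps expand very little.

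**Proposition 4.4.** *Fix a design matrix $A$. Let $N$ be a positive integer, and suppose that all entries of $\hat p(b)$ are at least $e^{-N}$. Then*
$$\|(I-M_{k-1})\cdots(I-M_h)\|\le e^{o(N)}\qquad\text{for }0\le h\le k\le e^N,$$
*as $N\to\infty$, uniformly in $b$, $h$ and $k$.*

We prove Proposition 4.4 in Appendix A. The next theorem completes the proof of Theorem 1.1.

**Theorem 4.5.** *If $\beta_A<1$, then $E_k(A)\ge k^{-1/(1-\beta_A)-o(1)}$.*

*Proof.* Fix $0<\varepsilon<1-\beta_A$. For large $k$, put $t=k^{-1/(1-\beta_A-\varepsilon)}$ and take $b,b'$ from Proposition 4.3. By (iii), Proposition 4.4 applies along the segment $b(\tau)$ from $b$ to $b'$, with $N=O(\log(1/t))$ and $k\le e^N$. Differentiating (2) in $\tau$ gives
$$\dot y_{h+1}=(I-M_h)\dot y_h+\dot b(\tau)/b(\tau).$$
By (i), we have $\|\dot y_k\|\lesssim k\,e^{o(N)}t^{1-\beta_A}=t^{\varepsilon-o(1)}$, which tends to zero. Hence, for large $k$, the $k$th iterates $p$ and $p'$ for the data $b$ and $b'$ satisfy $p'\le4p$. Now (1) and (ii) give
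$$4\sqrt{mt}-\sqrt{E_k(A)}\le\sqrt{p'(S)}\le2\sqrt{p(S)}\le2\sqrt{mt}+2\sqrt{E_k(A)}.$$
Thus $E_k(A)\ge4mt/9$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

## 5. Computing the face exponent

We start with models defined by a single binomial.

**Proposition 5.1.** *Let $[m]=J_+\sqcup J_-$, and let $\lambda_j>0$ sum to one on each part. Let $L$ be the hyperplane $\sum_{J_+}\lambda_jw_j=\sum_{J_-}\lambda_jw_j$. Then $\beta$ is the minimum of $1$ and the sums $\lambda_j+\lambda_{j'}$ over distinct $j,j'$ in the same part.*

*Proof.* A set that omits an element of each part is facial. A set $J$ that contains a whole part has $F(J)=[m]$. Also, $\operatorname{cl}(J)=[m]$ if and only if $J$ omits at most one element. Thus (3) holds with $\theta<1$ exactly when $w\le\theta$ on one part and $w_j,w_{j'}\ge1$ at two elements of the other.

The equation of $L$ then forces $\theta\ge\lambda_j+\lambda_{j'}$. Equality is attained by the vector equal to $\lambda_j+\lambda_{j'}$ on the first part, to one at $j$ and $j'$, and to zero elsewhere. ∎

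**Example 5.2.** The conic $p_2^2=p_1p_3$ considered in [AKRS21] has $\beta=1$. The matrix used there is complete after rescaling, so IPS converges geometrically, uniformly in the data.

The independence model for $3\times3$ tables with the diagonal removed is $p_{12}p_{23}p_{31}=p_{13}p_{21}p_{32}$. It has $\beta=2/3$, so its optimal error is $k^{-3+o(1)}$.

For $s\ge3$ binary variables with no $s$-way interaction, the two parts are the states of even and odd parity, and $\beta=2^{2-s}$. The facet inequalities are the indicator vectors of the pairs of states of opposite parity. For $s=3$ there are sixteen such pairs. Twelve are two-way margins, and the four antipodal pairs are the extra rows mentioned in the introduction. ♦

**Proposition 5.3.** *Every rational number greater than one equals $1/(1-\beta)$ for a model with five states.*

*Proof.* Fix a rational $\theta_0\in(0,1)$. Let $L$ consist of the affine functions on the four vertices of the unit square and the point $o=(\theta_0/2,\theta_0/2)$. The sum of the two coordinates satisfies (3) with $\theta=\theta_0$.

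Conversely, suppose that (3) holds with $\theta<1$. Then $\{w<1\}$ is collinear. It cannot contain two opposite vertices, since it would then contain a third. The set $\{w\le\theta\}$ is not facial, so it contains $o$. Let $v$ be a vertex minimizing $w$. By collinearity, $w\ge1$ at both neighbours of $v$. The coordinates of $o$, measured along the edges from $v$, sum to at least $\theta_0$. Hence $\theta\ge w(o)\ge w(v)+\theta_0(1-w(v))\ge\theta_0$. So $\beta=\theta_0$. ∎

For hierarchical models there is a gap in the possible rates. We assume that each variable has at least two levels and is a vertex of the simplicial complex of interactions. The model is *decomposable* if this complex is the clique complex of a chordal graph.

**Proposition 5.4.** *A decomposable hierarchical model has $\beta=1$. Every other hierarchical model has $\beta\le1/2$, and hence $E_k(A)\ge k^{-2-o(1)}$ for all of its design matrices.*

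*Proof.* In a decomposable model, each coordinate of the MLE is a ratio of products of margins [Lau96, Chapter 4]. Take a complete $A$ and suppose that $\beta<1$. Each margin is a non-negative combination of rows. So Proposition 4.3(i) gives $\hat p(b')/\hat p(b)\to\mathbf 1$ as $t\to0$, which contradicts Proposition 4.3(ii).

For the second claim, we first note that restricting $L$ to a facial set $F$ cannot decrease $\beta$. Indeed, let $F$ be the zero set of $h\in L_+$. Given a vector satisfying (3) for the restriction, extend it to an element of $L$ and add a large multiple of $h$. The result is at least one outside $F$, so it satisfies (3) for $L$.

A non-decomposable complex has a minimal non-face with $s\ge3$ vertices, or an induced cycle with $s\ge4$ vertices. Fix the levels of all other variables, and restrict these $s$ variables to two levels each. This defines a facial set. In the first case, the restricted model has face exponent $2^{2-s}$, by Example 5.2. In the second case, number the variables along the cycle and impose $x_3=\dots=x_s$. This is again a facial set, because the indicator of $x_i\ne x_{i+1}$ lies in $L_+$. The result is the binary model of no three-way interaction, with face exponent $1/2$. ∎

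## 6. Comparison with earlier convergence results

Darroch and Ratcliff [DR72] prove that (2) converges. Salakhutdinov, Roweis and Ghahramani [SRG03] compute its local rate matrix and observe that the choice of features affects the speed. The closest work in spirit is that of Coons, Langer and Ruddy [CLR22]. They study how the matrix affects the *cyclic* form of IPS, and give a sufficient condition for termination after one cycle.

For cyclic versions, geometric rates are proved in [ST16, EL25]. For Sinkhorn's algorithm, He [He26] gives global bounds in terms of the limiting matrix and the scaling, and Wang [Wan26] proves the sharp $O(1/k)$ marginal error in the asymptotically scalable case. These bounds depend on the instance. We know of no earlier result that determines, for each model, the rate that holds uniformly over all data, or that optimizes it over the matrix.

Several of our tools have precedents. Enlarged non-negative design matrices were used by Rapallo [Rap07] to parametrize the boundary of a toric model. The case $\beta=1$ of Theorem 4.1 is a relative strong convexity statement in the sense of [LFN18]. Stability of Sinkhorn iterates in the marginals, uniformly in time, is proved in [DDD21]. The appendix uses the Stewart–Todd bound on weighted least squares [Ste89, Tod90], and it localizes the descent inequalities of [DR72] and Byrne [Byr93].

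We close with the limits of Theorem 1.1. We do not know whether the loss $k^{-\varepsilon}$ in the lower bounds can be removed. The theorem concerns the simultaneous update (2) for a fixed model, and it counts iterations. Their cost can be high when the polytope has many facets.

## References

[AKRS21] C. Améndola, K. Kohn, P. Reichenbach, A. Seigal. Toric invariant theory for maximum likelihood estimation in log-linear models. *Algebraic Statistics* 12, 2021. arXiv:2012.07793.

[Byr93] C. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Trans. Image Process.* 2, 1993.

[CLR22] J. I. Coons, C. Langer, M. Ruddy. Rational partition models under iterative proportional scaling. arXiv:2206.00173.

[DDD21] G. Deligiannidis, V. De Bortoli, A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129.

[DR72] J. N. Darroch, D. Ratcliff. Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* 43, 1972.

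[EL25] S. Eckstein, A. Lakhal. Exponential convergence of general iterative proportional fitting procedures. arXiv:2502.20264.

[Ful93] W. Fulton. *Introduction to Toric Varieties*. Princeton University Press, 1993.

[He26] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

[Lau96] S. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

[LFN18] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 2018.

[Rap07] F. Rapallo. Toric statistical models: parametric and binomial representations. *Ann. Inst. Statist. Math.* 59, 2007.

[SRG03] R. Salakhutdinov, S. Roweis, Z. Ghahramani. On the convergence of bound optimization algorithms. *UAI*, 2003. arXiv:1212.2490.

[ST16] Y. She, S. Tang. Iterative proportional scaling revisited: a modern optimization perspective. arXiv:1610.02588.

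[Ste89] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 1989.

[Tod90] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38, 1990.

[Wan26] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

## Appendix A. Sensitivity of IPS to the data

We prove Proposition 4.4. The entries of $b$ can have very different sizes, so we treat the rows one at a time, from the largest entry to the smallest. We first bound the residuals $r_k$. We then estimate the Jacobians separately on the first $O(N)$ steps and on the remaining ones.

### A.1. Levels

Order the rows so that $b_1\ge\dots\ge b_d$. Let $a$ be the least positive entry of $A$, so that $b_d\ge ae^{-N}$.

Fix a *level* $l\in[d]$. Split $x\in\mathbb R^d$ into its parts $x^<$ and $x^\ge$, indexed by $i<l$ and $i\ge l$. Let $J$ be the set of columns with a non-zero entry in some row $i\ge l$. Restricted to these columns, the rows $i\ge l$ of $A$ form a matrix $U$, and the rows $i<l$ form a matrix $U_<$. Put
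$$\bar b=b^\ge/b_l,\qquad q=p^{(k)}|_J/b_l,\qquad Q=\operatorname{diag}(q),\qquad\rho_k=\|r_k^<\|.$$
For $l=1$ we have $\rho_k=0$. We often omit $k$, and use a prime for step $k+1$. Then $Uq=\bar b\exp(r^\ge)$, and a step of IPS factors as
$$\tilde q=q\exp(-U^{\mathsf T}r^\ge),\qquad q'=\tilde q\exp(-U_<^{\mathsf T}r^<).$$

We use the norm $|x|^2=\sum_{i\ge l}\bar b_ix_i^2$. It satisfies $|x_l|\le|x|\le\sqrt d\,\|x\|$.

By Birch's theorem there is a unique $q^*$ of the form $q\exp(U^{\mathsf T}z)$ with $Uq^*=\bar b$. It minimizes both $D(x\|q)$ and $D(x\|\tilde q)$ over $X=\{x\ge0:Ux=\bar b\}$. Every $x\in X$ has $x_+\le d/a$.

Let $\bar U$ consist of a basis of the rows of $U$. The theorem of Stewart and Todd [Ste89, Tod90] says that $(\bar UQ\bar U^{\mathsf T})^{-1}\bar UQ$ is bounded as $Q$ ranges over all positive diagonal matrices. Let $W=W(q)$ be this matrix, padded with zero rows. Then $UQU^{\mathsf T}W=UQ$. We need three consequences.

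**(W1)** *The matrix $W$ is Lipschitz in $\log q$.* Indeed, $dW=W\operatorname{diag}(d\log q)(I-U^{\mathsf T}W)$.

**(W2)** *We have $\|q-q^*\|_1\lesssim\|Uq-\bar b\|_1$.* Join $q$ to $q^*$ through vectors $q\exp(U^{\mathsf T}z)$ whose images under $U$ form a segment. Along this path, $\dot q=QU^{\mathsf T}\dot z=W^{\mathsf T}U\dot q$.

**(W3)** *We can write $q=q^*\exp(U^{\mathsf T}e_k)$, where $|e_0|\lesssim N$ and $e_{k+1}=e_k-r_k^\ge+O(\rho_k)$.* To see this, write $m\hat p=\exp(A^{\mathsf T}\hat y)$ with $\|\hat y\|\lesssim N$. Given $y^<$, let $z(y^<)$ solve $U\exp(U_<^{\mathsf T}y^<+U^{\mathsf T}z)=mb^\ge$, with $z-\hat y^\ge$ supported on the basis rows. Then $z(\hat y^<)=\hat y^\ge$ and $dz=-WU_<^{\mathsf T}dy^<$, so $z$ is Lipschitz. Take $e_k=y_k^\ge-z(y_k^<)$.

### A.2. The size of the residuals

Let $\psi(x)=\min(|x|,x^2)$. Call step $k$ *small* if $\|r_k\|\le1/10$, and *large* otherwise.

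**Lemma A.1.** *At each level there are numbers $V_k$ with $0\le V_k\le D(q^*\|q)$ and $V_k\lesssim N$, such that*
$$V_{k+1}\le V_k-c\,\psi(r_{k,l})+C\psi(\rho_k),\tag{5}$$
*where $c,C>0$ depend only on $A$. Moreover, $\sum_{k\ge0}\psi(\|r_k\|)\lesssim N$. In particular, there are $O(N)$ large steps.*

*Proof.* Put $s=q_+$ and $G(q)=D(q^*\|q)$. For a large constant $s_0$, let $\chi(s)=s$ if $s\le s_0$, and $\chi(s)=s_0(1+\log(s/s_0))$ otherwise. Define $V_k=V(q)$, where
$$V(q)=G(q)-s+\chi(s)=\min_{x\in X}\sum_j\Big(x_j\log\frac{x_j}{q_j}-x_j\Big)+\chi(s).$$
Then $V\le G$, with equality if $s\le s_0$. For $s>s_0$, the minimum is at least $-O(\log s)$ by the log-sum inequality. So $V\ge0$ when $s_0$ is large. Also, $V$ is Lipschitz in $\log q$, and $V_0\lesssim N$.

*From $q$ to $\tilde q$.* Put $\omega=D(\bar b\|Uq)$ if $s\le s_0$, and $\omega=1+|r_l|$ otherwise. In both cases $\omega\gtrsim\psi(r_l)$. We claim that $V(\tilde q)\le V(q)-\omega$.

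The minimum in the definition of $V$ changes by exactly $\langle\bar b,r^\ge\rangle$. By AM–GM, $\tilde q_+\le s-(Uq)_++\bar b_+$. Hence
$$G(\tilde q)\le G(q)-D(\bar b\|Uq),\tag{6}$$
which proves the claim for $s\le s_0$.

Let $s>s_0$. The column sums of $U$ lie in $[a,1]$, so AM–GM gives
$$\exp(-(U^{\mathsf T}r^\ge)_j)\le s^{-a}\Big(1+s\sum_{i\ge l}a_{ij}e^{-r_i}\Big).$$
Thus $\tilde q_+\le(d+1)s^{1-a}\le s^{1-a/2}\le s/2$, for large $s_0$. If $s^{1-a/2}\ge s_0$, then $\chi$ drops by at least $s_0(a/2)\log s$. Otherwise $s\le s_0^2$, and $\chi$ drops by at least $s_0/2$, by concavity. For large $s_0$, the drop exceeds $(d+1)(1+\log s)$ in both cases.

On the other hand, $r_i\le\log(s/\bar b_i)$ for $i\ge l$. This gives $\langle\bar b,r^\ge\rangle\le d(1+\log s)+\min(r_l,0)$. Since $r_l\le\log s$, the claim follows.

*From $\tilde q$ to $q'$.* We show that $V(q')\le V(q)-\omega/2+O(\psi(\rho))$. The Lipschitz property gives $V(q')\le V(\tilde q)+O(\rho)$, which suffices if $\rho\ge1$ or $\omega\ge1$. In the remaining case we have $s\le s_0$, and expanding the exponential gives
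$$V(q')\le D(q^*\|q')\le G(\tilde q)+\rho\,\|q^*-\tilde q\|_1+O(\rho^2).$$
The ratio $\tilde q_j/q_j$ is a weighted geometric mean of $1$ and the numbers $\bar b_i/(Uq)_i$ with $a_{ij}>0$. For these $i$ we have $q_j\le(Uq)_i/a$. Therefore $\|\tilde q-q\|_1\lesssim\|Uq-\bar b\|_1$. By (W2) and (1), we get $\|q^*-\tilde q\|_1\lesssim\sqrt\omega$. Together with (6), this proves (5).

Summing (5) over $k$ and inducting on $l$ gives the remaining assertions. ∎

**Lemma A.2.** *For every $T\geq 1$, with $\lambda=\log(e+T/N)$, we have*
$$\sum_{k<T}(k+N)\,\psi(\|r_k\|)\lesssim N^2\lambda^{d-1},\qquad\sum_{k<T}\|r_k\|\lesssim N\lambda^{d/2}.$$

*Proof.* All sums are over $k<T$. We show by induction on $l$ that $\sum(k+N)\psi(r_{k,l})\lesssim N^2\lambda^{l-1}$. Since $|x|\le\psi(x)+\sqrt{\psi(x)}$, Lemma A.1 and Cauchy–Schwarz then give $\sum|r_{k,l}|\lesssim N\lambda^{l/2}$.

Let $e_k$ be as in (W3). Put $g_k=\exp(r_k^\ge)-\mathbf 1$ at small steps and $g_k=0$ at large steps. Then $e_{k+1}=e_k-g_k+\xi_k$ with $|\xi_k|\lesssim\psi(\|r_k\|)+\rho_k$. By Lemma A.1 and the induction hypothesis,
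$$R:=|e_0|+\sum|\xi_k|\lesssim N\lambda^{(l-1)/2}.$$

At a small step, the inner product of $e=e_k$ and $g=g_k$ is
$$\sum_{i\ge l}\bar b_ie_ig_i=\langle U^{\mathsf T}e,q-q^*\rangle=D(q\|q^*)+D(q^*\|q).$$
This is at least $V_k$. By (1), it is also at least $\sum_{i\ge l}\bar b_ig_ir_i\ge\frac23|g|^2$. Hence $|e_k-g_k|^2\le|e_k|^2-V_k/2$.

It follows that $|e_k|\le R$ and $|e_{k+1}|^2\le|e_k-g_k|^2+3R|\xi_k|$ at all steps. So the sum of $V_k$ over the small steps is $O(R^2)$. The large steps contribute $O(N^2)$, by Lemma A.1. Multiplying (5) by $k+N$ and summing, we obtain
$$\sum(k+N)\psi(r_{k,l})\lesssim NV_0+\sum V_k+\sum(k+N)\psi(\rho_k)\lesssim N^2\lambda^{l-1}.\qquad∎$$

### A.3. The initial steps

Consider a solution of $x_{k+1}=(I-M_k)x_k$. At level $l$, put $v_k=U_<^{\mathsf T}x_k^<$ and
$$\bar M_k=\operatorname{diag}(Uq)^{-1}UQU^{\mathsf T}.$$
Then
$$x_{k+1}^\ge=(I-\bar M_k)x_k^\ge-\operatorname{diag}(Uq)^{-1}UQv_k.\tag{7}$$
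The entries of the last term are bounded by $\|x_k^<\|$.

Let $|\cdot|_k$ be the Euclidean norm with weights $Uq=\bar b\exp(r_k^\ge)$. For this norm, $\bar M_k$ is self-adjoint and positive semidefinite. It has non-negative entries and row sums at most one, so its spectrum lies in $[0,1]$. Thus $I-\bar M_k$ does not increase $|\cdot|_k$.

**Lemma A.3.** *For each fixed positive integer $K$, the bound in Proposition 4.4 holds for $0\le h\le k\le KN$.*

*Proof.* It suffices to consider an arbitrary sequence of data with $N\to\infty$ and a fixed order of the rows. Choose $k$ uniformly at random in $\{0,\dots,KN-1\}$. By Lemma A.1, $\|r_k\|$ and $\|r_{k+1}\|$ have expectation $O(1)$.

We first show, by induction on $l$, that $r_{k+1,l}-r_{k,l}\to0$ in probability. Put
$$\Phi=\sum_{j\in J}q_j\langle a_j,r\rangle-(Uq)_+.$$
Since $q_+\lesssim e^{\|r\|}$, the variables $\Phi$, $\Phi'$ and $q'_+$ are bounded in probability. Using $\langle a_j,r\rangle=\log(q_j/q_j')$ and then (1), we find
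$$\begin{aligned}\Phi-\Phi'&=D(q\|q')+D(q'\|q)-D(Uq'\|Uq)+\langle q',U_<^{\mathsf T}(r-r')^<\rangle\\&\ge(e^{r_l/2}-e^{r'_l/2})^2-q'_+\,\|(r-r')^<\|.\end{aligned}\tag{8}$$
By the induction hypothesis, the last term tends to zero in probability. Hence the negative part of the bounded variable $\arctan\Phi-\arctan\Phi'$ tends to zero in mean. The mean of this variable is $O(1/N)$, since the sum over $k$ telescopes. So its absolute value tends to zero in mean. Boundedness in probability now gives $\Phi-\Phi'\to0$ in probability, and (8) gives $r_l-r_l'\to0$ in probability.

Fix $R$ and an integer $n$. Call the window of steps $k,\dots,k+n-1$ *good* if $\|r_k\|\le R$ and $\|r_{h+1}-r_h\|\le1/n$ for every $h$ in the window. Across a good window, the changes of the norms $|\cdot|_h$ cost a total factor of at most $e^{1/2}$, and these norms are comparable to $|\cdot|$ up to factors $O_R(1)$. So (7) gives
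$$\max_h|x_{h,l}|\lesssim_R\|x_k\|+n\max_h\|x_h^<\|,$$
where $k\le h\le k+n$. By induction on $l$, the product of the Jacobians over a good window has norm at most $C_Rn^d$, with $C_R\ge1$ independent of $n$.

A random window is bad with probability $O(1/R)+o(1)$. Hence one of the $n$ tilings of the steps by windows has at most this proportion of bad windows. Using $\|I-M_h\|\le2$ outside the good windows, the product over any subinterval of $[0,KN]$ has norm at most
$$2^{2n}\cdot2^{(O(1/R)+o(1))KN}\cdot(C_Rn^d)^{KN/n}.$$
Let $N\to\infty$, then $n\to\infty$, and then $R\to\infty$. ∎

### A.4. The remaining steps

*Proof of Proposition 4.4.* Fix $\varepsilon>0$. Summing the first bound of Lemma A.2 over dyadic ranges, we can choose $K$, independent of $N$ and $b$, such that
$$\sum_{k\ge KN}\psi(\|r_k\|)\le\varepsilon N.\tag{9}$$
By Lemma A.3, it suffices to bound products over intervals in $[KN,e^N]$. All sums below run over such an interval. The second bound of Lemma A.2 gives $\sum\|r_k\|\le N^{O(1)}$.

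*The homogeneous equation.* Fix a level. Let $z_{k+1}=z_k-\zeta_k$ with $\zeta_k=\bar M_kz_k$, started at any time in the interval from a vector with $|z|\le1$. Put $H_k=\sum_jq_j(U^{\mathsf T}z_k)_j^2$. This is the inner product of $z_k$ and $\zeta_k$ for the norm $|\cdot|_k$.

The spectrum of $\bar M_k$ lies in $[0,1]$, and $q'\le e^{\|r\|}q$. Therefore
$$|\zeta_k|_k^2\le H_k,\qquad H_{k+1}\le e^{\|r_k\|}\big(H_k-|\zeta_k|_k^2\big).\tag{10}$$
At a small step, the weights of $|\cdot|$ and $|\cdot|_k$ differ by a factor of at most $e^{\|r_k\|}\le5/4$. Hence
$$\begin{aligned}|z_{k+1}|^2&\le|z_k|^2-2H_k+\tfrac54H_k+O\big(\|r_k\|\,|z_k|\sqrt{H_k}\big)\\&\le\big(1+O(\|r_k\|^2)\big)|z_k|^2-\tfrac12H_k.\end{aligned}\tag{11}$$
At a large step, comparing the two norms gives $|z_{k+1}|\le e^{\|r_k\|}|z_k|$. So every step expands $|z|$ by at most $\exp O(\psi(\|r_k\|))$. By (9), we have $|z_k|\le\Gamma$ throughout, where $\Gamma=e^{O(\varepsilon N)}$.

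Summing (11), and allowing for the $O(N)$ large steps, shows that the sum of $H_k$ over the small steps is $O(N\Gamma^2)$. Cut the small steps into $N^{O(1)}$ runs of consecutive steps, with $\sum\|r_k\|\le1$ on each run. On a run starting at $k_0$, the quantity $H_k\exp(-\sum_{k_0\le h<k}\|r_h\|)$ decreases at step $k$ by at least a constant times $|\zeta_k|^2$, by (10). Summation by parts gives
$$\sum_{\text{run}}(k-k_0+1)|\zeta_k|^2\lesssim\sum_{\text{run}}H_k\lesssim N\Gamma^2.$$
A run has length at most $e^N$, so Cauchy–Schwarz gives $\sum_{\text{run}}|\zeta_k|\lesssim N\Gamma$. At a large step, $|\zeta_k|\le2\Gamma$. Altogether,
$$\sup_k|z_k|+\sum_k|z_{k+1}-z_k|\le N^{O(1)}\Gamma.\tag{12}$$

*The full equation.* Let $x_{k+1}=(I-M_k)x_k$, with $\|x\|\le1$ at the start of the interval. We show by induction on $l$ that the supremum and the total variation of $k\mapsto x_{k,l}$ are at most $N^{O(1)}\Gamma^l$.

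Put $z_k=x_k^\ge+W_kv_k$, where $W_k$ is the matrix $W(q)$ at step $k$. Since $UQU^{\mathsf T}W=UQ$, equation (7) becomes
$$z_{k+1}=(I-\bar M_k)z_k+(W_{k+1}v_{k+1}-W_kv_k).$$
By (W1), we have $\|W_{k+1}-W_k\|\lesssim\|r_k\|$. So, by the induction hypothesis, the supremum and total variation of $W_kv_k$ are at most $N^{O(1)}\Gamma^{l-1}$.

By linearity, $z_k$ is a sum of homogeneous solutions, one started from the initial value and one from each increment of $W_kv_k$. Applying (12) to each of them bounds the supremum and total variation of $z_k$ by $N^{O(1)}\Gamma^l$. The same bound follows for $x_{k,l}=z_{k,l}-(W_kv_k)_l$, which completes the induction.

Thus every product over an interval in $[KN,e^N]$ has norm at most $N^{O(1)}e^{O(\varepsilon N)}$. Since $\varepsilon$ was arbitrary, the proposition follows. ∎
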